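# On the Equivalence of Entropy Estimation and Density Estimation for Convex Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy is a single number, so one may hope that a suitable model assumption makes it much cheaper to estimate than the distribution itself. We show that no convex assumption achieves this at all accuracies. Let $\mathcal P$ be an arbitrary convex family of densities, bounded by $e^L$ times a fixed density, and let $\gamma>0$. If $n$ samples suffice to estimate differential entropy over $\mathcal P$ to a sufficiently small constant accuracy, then $O(Ln^{1+\gamma})$ samples suffice to learn the density to a prescribed accuracy in relative entropy. The constants depend neither on the family nor on the dimension. Together with a simple converse, this determines the exponent of the sample complexity of entropy estimation, and shows that an empirical variational bound attains it. Examples show that the exponent $1+\gamma$, the factor $L$, and an exponential change of accuracy are all necessary. Corresponding results hold for mutual information and relative entropy.

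## 1 Introduction

Confidence bounds for information measures require assumptions on the underlying distribution. Pichler, Piantanida, and Koliander [1] formalize such an assumption as a convex family $\mathcal P$ of probability density functions (pdfs). They prove that no confidence bound exists if differential entropy is unbounded on $\mathcal P$, and they construct one for Lipschitz pdfs with known bounded support. They leave open which other assumptions suffice, and whether empirical variational bounds enjoy such guarantees.

We address both questions for general convex families. The answer is that an assumption makes entropy estimation feasible essentially only by making density estimation feasible, with nearly the same number of samples.

### 1.1 Our Contribution

- In Section 2 we prove that, for every convex family with an integrable envelope, estimating entropy to a small constant accuracy requires a number of samples that is nearly linear in the cost of learning the pdf (Theorem 1). This identifies the exponent of the sample complexity (Corollary 3) and characterizes the existence of confidence bounds (Corollary 4).
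- In Section 3 we show that none of the three losses in Theorem 1 can be removed (Proposition 5).
- In Section 4 we deduce that estimating the mutual information between data and a label is nearly as hard as learning to predict the label, for every convex class of channels.

### 1.2 Previous Work

General impossibility results are given in [2, 1, 18]. For *linear* functionals on convex families, the minimax risk is determined by a two-point modulus of continuity [3, 4]. Density estimation also has a general theory, based on metric entropy [5, 6].

For entropy, the known sharp results concern particular families. On an alphabet of size $k$, a lower bound of $k^{1-o(1)}$ samples [7] was improved to the exact order $k/\log k$ [8, 9, 10]. Lipschitz balls are treated in [11]; see also [12] for other integral functionals. These lower bounds perturb many cells independently, which an arbitrary convex family need not allow. The gap between estimating and achieving a fundamental limit is studied in [13]. It is quadratic in the regression models of [14], and nearly absent for the entropy of quantum states [15].

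The closest general comparison known to us concerns testing. Following [16], Jia and Polyanskiy [17] bound the cost of goodness-of-fit testing from below by the *square root* of the cost of estimation, for orthosymmetric convex Gaussian sequence models. We are not aware of an earlier near-linear lower bound for entropy over arbitrary convex families.

Our proof draws on several known ideas:

- Moment matching goes back to [19].
- Passing to a prior with weak correlations, at a bounded cost in information, is in the spirit of [20, 21, 22].
- Tensorization of strong data processing inequalities is standard [23], as is the iteration of Poincaré inequalities [24].
- Lemma 11 is related to Marcinkiewicz's theorem on identically distributed linear forms [25].

The main new step consists of Lemmas 9 and 10, which make moment matching work without independent coordinates.

## 2 The Cost of Confidence Bounds

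Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, for instance Lebesgue measure on $\mathbb R^d$. Integrals are taken with respect to $\lambda$ or its powers. Let $\mathcal P$ be a convex family of pdfs with finite differential entropy $h(p)=-\int p\log p$. We assume that there are a pdf $g$ and a number $L\ge1$ such that
$$p\le e^Lg\qquad\text{for all }p\in\mathcal P. \tag{1}$$
The pdf $g$ need not belong to $\mathcal P$, and no smoothness or positivity is required. Condition (1) holds for pdfs on $[0,1]^d$ bounded by $e^L$. It holds with $L=d$ for *every* family on $\{0,1\}^d$.

We compare three quantities.

- $n_h(\varepsilon)$ is the least $n\ge1$ for which some estimator $\hat h$, based on $n$ i.i.d. samples, satisfies $\mathrm P_p\{|\hat h-h(p)|\le\varepsilon\}\ge2/3$ for all $p\in\mathcal P$.
- $n_D(\varepsilon)$ is the least $m\ge1$ for which some density estimator $\hat p$, based on $m$ samples, satisfies $\mathbb E_pD(p\|\hat p)\le\varepsilon$ for all $p\in\mathcal P$.
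- $\mathrm{Pack}(\varepsilon)$ is the largest number of pdfs in $\mathcal P$ whose pairwise total variation distances exceed $\varepsilon$.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C(\gamma)$ with the following property. Let $\mathcal P$ be any convex family satisfying (1), let $\varepsilon\in(0,1)$, and put $B=(2/\varepsilon)^{C(\gamma)}$. Then*
$$\max\big\{n_D(\varepsilon),\ \log\mathrm{Pack}(\sqrt\varepsilon)\big\}\ \le\ B\,L\;n_h(e^{-B})^{1+\gamma}. \tag{2}$$

The proof is in Appendix A. The reverse comparison is a standard sample-splitting argument. Let $V=\sup_{p\in\mathcal P}\mathrm{Var}_p(\log p(X))$. If $g$ is constant, then $V\le L^2+1$.

**Proposition 2.** *For $\varepsilon\in(0,1)$, we have $n_h(9\varepsilon)\le n_D(\varepsilon)+\lceil (V+2)/\varepsilon^2\rceil$.*

*Proof.* Train $\hat p$ on $n_D(\varepsilon)$ samples. On $k=\lceil(V+2)/\varepsilon^2\rceil$ fresh samples, compute
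$$\hat h=-\frac1k\sum_{i=1}^k\log\hat p(X_i). \tag{3}$$
Then $\hat h-h(p)=U+W$, where $U=-\frac1k\sum_i\log p(X_i)-h(p)$ and $W=\frac1k\sum_i\log(p/\hat p)(X_i)$. We have $\mathbb E|U|\le\sqrt{V/k}$ and $\mathbb EW\le\varepsilon$. Since $\mathbb Ee^{-kW}\le1$, the negative part of $W$ has mean at most $1/k$. Hence $\mathbb E|\hat h-h(p)|\le\sqrt{V/k}+\varepsilon+2/k\le3\varepsilon$, and Markov's inequality applies. ∎

Combining the two bounds and letting $\gamma\to0$ gives the following.

**Corollary 3.** *Let $(\mathcal P_d)$ be convex families, and let $s_d\to\infty$ be a scale such that $L_d,V_d\le s_d^{o(1)}$. Then*
$$\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{\log n_h(\varepsilon;\mathcal P_d)}{\log s_d}=\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{\log n_D(\varepsilon;\mathcal P_d)}{\log s_d}.$$

**Corollary 4.** *Let $\mathcal P$ be a convex family with $L,V<\infty$. Then $n_h(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\mathcal P$ is totally bounded in $L^1$.*

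*Proof.* Necessity follows from (2). Conversely, take a finite $\delta$-net $(p_i)$ and put $q_i=(1-\delta)p_i+\delta g$. If $\|p-p_i\|_1\le\delta$, then $\|p-q_i\|_1\le3\delta$ and $p/q_i\le e^L/\delta$. Therefore
$$D(p\|q_i)=\int\Big(p\log\frac p{q_i}-p+q_i\Big)\le3\delta\Big(L+\log\frac1\delta\Big).$$
So $\mathcal P$ has finite relative entropy covers of every radius. By [5], or by (12) below, $n_D(\varepsilon)<\infty$ for all $\varepsilon$. Now use Proposition 2. ∎

*Remark 1.* The estimator (3) is the empirical form of the variational bound $h(p)\le-\mathbb E_p\log q(X)$. With a suitably trained $q$, it therefore attains the optimal exponent in Corollary 3. It also yields confidence bounds of every width whenever any method does.

*Remark 2.* Let $\mathcal P_d$ consist of the pdfs of $X+G$, where $G\sim\mathcal N(0,\sigma^2I)$ and the law of $X$ ranges over any convex set of distributions on $[-1,1]^d$ (cf. [27]). Then $L=O(d)$ and $V=O(d^2)$, so Corollary 3 applies with $s_d=e^d$. Given samples of $X+G$, the two problems have the same exponential rate of growth in the dimension.

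## 3 Sharpness of the Bound

Inequality (2) loses a power $\gamma$, a factor $L$, and an exponential amount of accuracy. Each of these losses is necessary.

**Proposition 5.** *There are absolute constants $c,\varepsilon_0>0$ and, for each statement below, a sequence of convex families that satisfies it as $d\to\infty$.*

*(a) $L=1$ and $n_D(\varepsilon_0)\ge cd$, but for every fixed $\eta>0$ there is $J$ with $n_h(\eta)=O(d^{1-1/J})$.*

*(b) $L=d$ and $n_D(\varepsilon_0)\ge cd^2$, but $n_h(\eta)=O(d\log d)$ for every fixed $\eta>0$.*

*(c) For a given $\varepsilon\le\varepsilon_0$: $L=1$ and $n_D(\varepsilon)\ge cd$, but $n_h(e^{-c/\varepsilon})=O(\sqrt d)$.*

Thus $n_h^\gamma$ cannot be replaced by a power of $\log n_h$, nor $L$ by $L^\beta$ with $\beta<1-\gamma$, nor $e^{-B}$ by a power of $\varepsilon$.

*Proof.* Suppose that $\mathcal P$ contains $R$ pdfs at pairwise total variation distance greater than $2\delta$, all within relative entropy $2$ of one pdf. The inequalities of Markov, Pinsker, and Fano then give
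$$n_D(\delta^2/2)\ge\tfrac38\log R-1. \tag{4}$$

(a) Let $\lambda$ be the uniform distribution on $d$ points, and let $\mathcal P$ contain all pdfs bounded by $2$. The Gilbert–Varshamov bound and (4) give $n_D(\varepsilon_0)\ge cd$.

Approximate $z\log z$ on $[0,2]$ within $\eta/2$ by a polynomial of degree $J$. For $2\le j\le J$, the U-statistic with kernel $d^{j-1}\mathbb 1\{x_1=\dots=x_j\}$ has mean $\int p^j$ and variance $O(\sum_{i\le j}d^{i-1}/n^i)$. Hence $n=O(d^{1-1/J})$ suffices.

(b) At most $2^{d^2/4}$ matrices in $\mathbb F_2^{d\times d}$ have rank at most $d/8$. A greedy choice therefore gives a set $\Theta$ of at least $2^{d^2/4}$ symmetric matrices whose pairwise differences have rank greater than $d/8$.

Let $\mathcal X$ be the disjoint union of $\{\pm1\}^\Theta$ and $\mathbb F_2^d\times\mathbb F_2^d$, each carrying its uniform probability measure. With $\alpha=1/(d\log d)$, let $\mathcal P$ be the convex hull of the pdfs
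$$p_A(\sigma)=(1-\alpha)(1+\sigma_A),\qquad p_A(x,y)=\alpha2^d\,\mathbb 1\{y=Ax\},\qquad A\in\Theta .$$
Then (1) holds with $L=d$. The $p_A$ have pairwise distance at least $(1-\alpha)/2$. They lie within relative entropy $2$ of the pdf that equals $1-\alpha$ on the first part and $\alpha$ on the second. So (4) gives $n_D(\varepsilon_0)\ge cd^2$.

For $p=\sum_Aw_Ap_A$ and $U=\sum_Aw_A\sigma_A$ with uniform signs $\sigma$, we have, uniformly in $w$,
$$h(p)=-\mathbb E[(1+U)\log(1+U)]+O(1/\log d).$$
The $j$th cumulant of $U$ is a fixed multiple of $\sum_Aw_A^j$. By polynomial approximation, it suffices to estimate a constant number of these power sums to constant accuracy.

Take $j$ samples $(x_i,y_i)$ from the second part, with latent matrices $A_i$. Consider
$$\prod_{i<j}(-1)^{x_i\cdot y_{i+1}+x_{i+1}\cdot y_i}=\prod_{i<j}(-1)^{x_i^{\mathsf T}(A_i+A_{i+1})x_{i+1}}.$$
This equals $1$ if all $A_i$ agree. Otherwise, average over $x_i$ for the first $i$ with $A_i\ne A_{i+1}$. This bounds the absolute conditional mean by $\mathrm P\{(A_i+A_{i+1})x_{i+1}=0\}\le2^{-d/8}$. The statistic thus estimates $\sum_Aw_A^j$ with bias at most $2^{-d/8}$. A constant number of samples from the second part suffices, and hence $O(1/\alpha)$ samples in total.

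(c) Let $\lambda=\mathcal N(0,I_d)$, let $\kappa$ denote clipping to $[-1,1]$, and let $a$ be a large constant multiple of $\sqrt\varepsilon$. Let $\mathcal P$ be the convex hull of the pdfs $p_v(x)=1+\kappa(a\langle v,x\rangle)$, $|v|=1$. Clipping changes $a\langle v,x\rangle$ by at most $e^{-1/(2a^2)}$ in $L^1$. There are $e^{cd}$ unit vectors with inner products at most $1/2$, and their pdfs have distances of order $a$. Now (4) gives the lower bound.

Let $p=\sum_iw_ip_{v_i}$ and $\bar v=\sum_iw_iv_i$. Then $p$ is within $e^{-1/(2a^2)}$ of $1+a\langle\bar v,x\rangle$ in $L^1$, and hence also of $1+\kappa(a\langle\bar v,x\rangle)$. The function $z\log z$ is $\frac12$-Hölder on $[0,2]$. So $h(p)$ is within $O(e^{-1/(4a^2)})$ of a continuous function of $|\bar v|^2$ that does not depend on $d$.

Finally, $\mathbb E_pX=b\bar v$ for a constant $b=b(a)>0$. The U-statistic with kernel $\langle x_1,x_2\rangle$ has mean $b^2|\bar v|^2$ and, since $p\le2$, variance $O(d/n^2+1/n)$. Hence $n=O(\sqrt d)$ suffices. ∎

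*Remark 3.* Convexity is also necessary. The pdfs $p_v$ in (c) are hard to learn, yet they all have the same entropy.

## 4 Estimation of other Measures

### 4.1 Mutual Information

Let $X$ have a known law $\mu$, and let $Y$ take values in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. Assume that the channel from $X$ to $Y$ belongs to a convex class. Define $n_I$ in the same way as $n_h$, with $I(X;Y)$ as the target. Let $n_{\rm pred}(\varepsilon)$ be the sample size needed to learn a predictor of $Y$ from $X$ with expected excess logarithmic loss at most $\varepsilon$.

**Corollary 6.** *For every $\gamma\in(0,1)$ there is $C(\gamma)$ such that, for $\varepsilon\in(0,1)$ and $B=(2/\varepsilon)^{C(\gamma)}$,*
$$\max\{n_{\rm pred}(\varepsilon),\log\mathrm{Pack}(\sqrt\varepsilon)\}\le B\log|\mathcal Y|\,\big(n_I(e^{-B})+|\mathcal Y|e^{B}\big)^{1+\gamma}.$$

*Proof.* Let $\lambda$ be the product of $\mu$ and counting measure. The joint pdf is then the channel itself, its entropy is $H(Y|X)$, and (1) holds with $L=\max\{1,\log|\mathcal Y|\}$. The chain rule gives $n_{\rm pred}\le n_D$.

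The plug-in estimator finds $H(Y)$ within $\eta$, with probability $5/6$, from $O(|\mathcal Y|/\eta^3)$ samples (see the appendix of [1]). Taking medians raises the confidence of an estimator of $I(X;Y)$ to $5/6$. Thus $n_h(2\eta)=O(n_I(\eta)+|\mathcal Y|/\eta^3)$. Apply Theorem 1 and enlarge $C(\gamma)$. ∎

Conversely, subtracting (3) from the plug-in estimate of $H(Y)$ gives the empirical Barber–Agakov bound [28], which is therefore nearly optimal.

*Remark 4.* Let $X\sim\mathcal N(0,I_d)$ and let $Y$ be binary. For a single logistic unit, $O(\sqrt d)$ samples suffice to estimate the Bayes error [14]. Now allow convex combinations of logistic units with unit weight vectors. This class has a packing of size $e^{cd}$ at constant distance. By Corollary 6, estimating $I(X;Y)$ to an accuracy depending only on $\gamma$ takes at least $d^{1-\gamma}$ samples for large $d$.

### 4.2 Relative Entropy

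If $\lambda$ is a known probability measure $Q$, then $h(p)=-D(P\|Q)$, and Section 2 applies as it stands. If both distributions are unknown, the lower bound applies to every convex subfamily in which $Q$ is held fixed.

## 5 Discussion and Perspectives

Under (1), a convex assumption that supports accurate confidence bounds for entropy also supports learning the whole distribution, at nearly the same cost. Consequently, any packing or density estimation lower bound for a convex family yields a lower bound for entropy estimation.

The theorem concerns fixed accuracy and growing model complexity. It does not determine the rate of convergence as $\varepsilon\to0$ for one fixed family, and Proposition 5(c) shows that a near-linear equivalence at comparable accuracies is false. It remains open whether $e^{-B}$ can be replaced by $e^{-C(\gamma)/\varepsilon}$. It would also be of interest to treat mutual information between two continuous variables with unknown marginals.

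## A Proof of Theorem 1

Put $K=\lceil8/\gamma\rceil$ and $M=2K^3$. The letter $C$ denotes constants that depend only on $K$.

A *prior* $\pi$ is a finitely supported distribution on $\mathcal P$. For $\theta\sim\pi$, write $p_\theta$ for the pdf drawn, $\bar p=\mathbb Ep_\theta\in\mathcal P$, and
$$I(\pi)=\mathbb ED(p_\theta\|\bar p)=h(\bar p)-\mathbb Eh(p_\theta).$$
For a number $N\ge1$, let $P_\theta$ be the law of a Poisson process with intensity $Np_\theta$. For a prior $\nu$, let $P_\nu=\mathbb E_\nu P_\theta$. We call $\pi$ *$(N,\Lambda)$-regular* if
$$D(P_\nu\|P_\pi)\le\Lambda^{-1}D(\nu\|\pi)\qquad\text{for all }\nu\ll\pi. \tag{5}$$

We next introduce random mixtures. The Jacobian of $w\mapsto(\sum_jw_j^k)_{k=1}^K$ is nonsingular when $w\in\mathbb R^K$ has distinct coordinates. By the inverse function theorem, we can fix a smooth curve $w\colon[0,1]\to(0,\frac1{4K})^K$ such that
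$$\sum_jw_j(t)^k\ \text{ is constant for }k=2,\dots,K,\qquad\sum_jw_j(1)>\sum_jw_j(0). \tag{6}$$
For $\vartheta=(\theta_1,\dots,\theta_M)\sim\pi^{\otimes M}$, let $f_\vartheta=\frac1M\sum_ip_{\theta_i}$. Using independent copies $\vartheta_j$, define
$$q_{s,t}=\bar p+\sum_{j=1}^{2K}\omega_j(f_{\vartheta_j}-\bar p),\qquad\omega=(w(s),w(t)). \tag{7}$$
By convexity, $q_{s,t}\in\mathcal P$.

The proof has three parts:

1. Every prior can be made regular at a small cost in relative entropy (Lemmas 7 and 8).
2. For a regular prior, samples from $q_{s,t}$ reveal almost nothing about $(s,t)$ (Lemmas 9 and 10).
3. The mean entropy of $q_{s,t}$ does depend on $(s,t)$, unless $I(\pi)$ is small (Lemma 11).

### A.1 Regular Priors

The first lemma makes the mixture argument of [1] quantitative and combines it with a birthday argument as in [18].

**Lemma 7.** *Suppose that $n$ samples suffice to estimate $h$ within $1$ with confidence $2/3$. Then $|h(p)-h(q)|\le8n$ for all $p,q\in\mathcal P$, and every prior satisfies $I(\pi)\le\Gamma:=3+\log(100n^2)$.*

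*Proof.* Let $r=p+(q-p)/(4n)$. The laws $p^{\otimes n}$ and $r^{\otimes n}$ are within total variation $1/4$. So the events $\{|\hat h-h(p)|\le1\}$ and $\{|\hat h-h(r)|\le1\}$ intersect. By concavity, $(h(q)-h(p))/(4n)\le h(r)-h(p)\le2$.

Next, draw $R=100n^2$ independent parameters from $\pi$, and draw $n$ samples from $r=\frac1R\sum_ip_{\theta_i}$. With probability at least $0.995$, the samples use distinct components, and conditionally on this they are i.i.d. from $\bar p$. Hence the events
$$|\hat h-h(\bar p)|\le1,\qquad|\hat h-h(r)|\le1,\qquad\frac1R\sum_ih(p_{\theta_i})\le\mathbb Eh(p_\theta)+1$$
fail with probabilities at most $1/3+0.005$, $1/3$, and $16n^2/R=0.16$, the last by Chebyshev's inequality. They therefore intersect. Since $h(r)\le\frac1R\sum_ih(p_{\theta_i})+\log R$, the claim follows. ∎

**Lemma 8.** *(a) For every prior $\pi_0$ and all $N,\Lambda\ge1$, there is an $(N,\Lambda)$-regular prior $\pi$ with $D(\pi\|\pi_0)\le\Lambda NI(\pi_0)$.*

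*(b) Let $\pi$ be $(N,\Lambda)$-regular. Let $(\theta_i,\xi_i)$, $i\le r$, be independent pairs with $\theta_i\sim\pi$ and $\xi_i\sim P_{\theta_i}$. Let $S\in[0,1]$ be a possibly randomized function of $\xi_1,\dots,\xi_r$. Then, for $u>0$,*
$$\mathrm P\big\{\mathbb E[S\mid\theta_1,\dots,\theta_r]\le\mathbb ES-u\big\}\le e^{-2\Lambda u^2}.$$

*Proof.* (a) Let $\pi$ minimize the continuous function
$$\Phi(\nu)=\Lambda\,\mathbb E_\nu D(P_\theta\|P_\nu)+D(\nu\|\pi_0)$$
over $\nu\ll\pi_0$. Comparison with the Poisson process of intensity $N\mathbb E_{\pi_0}p_\theta$ gives
$$D(\pi\|\pi_0)\le\Phi(\pi)\le\Phi(\pi_0)\le\Lambda NI(\pi_0).$$

Put $c(\theta)=D(P_\theta\|P_\pi)$ and $\tilde\Phi(\nu)=\Lambda\mathbb E_\nu c+D(\nu\|\pi_0)$. Then $\tilde\Phi(\nu)=\Phi(\nu)+\Lambda D(P_\nu\|P_\pi)$, so $\pi$ also minimizes $\tilde\Phi$. By the Gibbs variational principle, $\pi\propto\pi_0e^{-\Lambda c}$, and $\tilde\Phi(\nu)=\Phi(\pi)+D(\nu\|\pi)$ for $\nu\ll\pi$. The inequality $\Phi(\nu)\ge\Phi(\pi)$ is now exactly (5).

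(b) Let $\nu\ll\pi^{\otimes r}$, and let $Q_\nu$ be the law of $(\xi_1,\dots,\xi_r)$ when the parameters have law $\nu$. The chain rule, (5), and convexity give
$$\Lambda D(Q_\nu\|P_\pi^{\otimes r})\le\sum_i\mathbb ED\big(\nu_{\theta_i|\xi_1,\dots,\xi_{i-1}}\|\pi\big)\le\sum_i\mathbb ED\big(\nu_{\theta_i|\theta_1,\dots,\theta_{i-1}}\|\pi\big)=D(\nu\|\pi^{\otimes r}).$$
Take for $\nu$ the law $\pi^{\otimes r}$ conditioned on the event in question, and apply Pinsker's inequality. ∎

### A.2 Indistinguishable Mixtures

For a function $S$ of a finite point configuration, write $\nabla_zS(\xi)=S(\xi+\delta_z)-S(\xi)$. For $y\in\mathcal X^k$, write $\nabla_y=\nabla_{y_1}\cdots\nabla_{y_k}$. We use three facts about a Poisson process $\xi$ with integrable intensity $\varphi$ and a bounded function $S$ [26, Chs. 4, 18, 19].

- *Poincaré inequality:* $\mathrm{Var}\,S(\xi)\le\int\varphi(z)\,\mathbb E(\nabla_zS(\xi))^2\,dz$.
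- *Mecke equation:* for $F\ge0$, we have $\mathbb E\int\varphi^{\otimes k}(y)F(y,\xi)\,dy=\mathbb E\sum_yF(y,\xi\setminus y)$. The sum runs over ordered $k$-tuples of distinct points of $\xi$, counted with multiplicity.
- *Perturbation formula:* if $\varphi=\sum_ic_i\varphi_i$ with $c_i>0$ and $\varphi_i\ge0$, then $\partial\,\mathbb ES(\xi)/\partial c_i=\int\varphi_i(z)\,\mathbb E\nabla_zS(\xi)\,dz$.

In the next two lemmas, $\pi$ is $(N,\Lambda)$-regular with
$$\Lambda\ge100K^2LN^{3/K}. \tag{8}$$
Given $\vartheta\sim\pi^{\otimes M}$, the process $\xi$ is Poisson with intensity $Nf_\vartheta$.

**Lemma 9.** *Let $1\le k\le K$. Let $S_y(\xi)$, $y\in\mathcal X^k$, be jointly measurable, with $|S_y|\le1$ and $\mathbb ES_y(\xi)=0$ for all $y$. Then*
$$\mathbb E\int f_\vartheta^{\otimes k}(y)S_y(\xi)^2\,dy\le CN\,\mathbb E\int f_\vartheta^{\otimes(k+1)}(y,z)\big(\nabla_zS_y(\xi)\big)^2\,dy\,dz+CN^{-2K}.$$

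*Proof.* Put $\tau=N^{-2K}$ and $\ell=KL+\log(1/\tau)$. Since $\ell\le3K^2LN^{1/K}$, condition (8) implies
$$\sqrt{\ell/\Lambda}\le N^{-1/K},\qquad2e^{\ell-\Lambda/8}\le\tau .$$
Let $m(y)=\mathbb Ef_\vartheta^{\otimes k}(y)$, and let $\nu_y(\vartheta)=\pi^{\otimes M}(\vartheta)f_\vartheta^{\otimes k}(y)/m(y)$ be the posterior given $y$. Write $\xi=\xi^1+\dots+\xi^M$, where $\xi^i$ has intensity $Np_{\theta_i}/M$. Let $Q$ and $Q_y$ be the laws of $(\xi^1,\dots,\xi^M)$ under $\pi^{\otimes M}$ and $\nu_y$.

The left side of the claim is $\int m(y)\,\mathbb E_{Q_y}S_y^2\,dy$. The set where $m\le\tau g^{\otimes k}$ contributes at most $\tau$. Fix $y$ outside this set and write $S=S_y$. By (1), $\nu_y\le e^\ell\pi^{\otimes M}$.

*Step 1: deviations from the median.* Let $b$ be a median of $S$ under $Q$. The $\xi^i$ are thinnings of the processes in Lemma 8(b). Hence both $\mathrm P\{S\le b\mid\vartheta\}$ and $\mathrm P\{S\ge b\mid\vartheta\}$ are at least $1/4$, outside a set of $\pi^{\otimes M}$-measure at most $2e^{-\Lambda/8}$. This set has $\nu_y$-measure at most $\tau$. For every other $\vartheta$, we have $(\mathbb E[S|\vartheta]-b)^2\le4\mathrm{Var}(S|\vartheta)$. Therefore
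$$\mathbb E_{Q_y}(S-b)^2\le5\,\mathbb E_{\nu_y}\mathrm{Var}(S|\vartheta)+4\tau. \tag{9}$$

*Step 2: $Q_y$ nearly dominates $Q$.* We claim that
$$Q\le M^KQ_y+\Delta \tag{10}$$
for a measure $\Delta$ of mass at most $K\tau$.

For $A\subset\{1,\dots,k\}$, put $m_A=\mathbb E\prod_{l\in A}p_\theta(y_l)$, and let $\pi_A$ be the posterior of $\theta$ given $(y_l)_{l\in A}$. Expanding $f_\vartheta^{\otimes k}(y)$ represents $Q_y$ as a mixture of laws $Q_\iota$, indexed by the maps $\iota\colon\{1,\dots,k\}\to\{1,\dots,M\}$. Under $Q_\iota$, the $\theta_i$ are independent with laws $\pi_{\iota^{-1}(i)}$. The weight of $Q_\iota$ is proportional to $\prod_im_{\iota^{-1}(i)}$, so it depends only on the partition induced by $\iota$.

Let $A_1,\dots,A_r$ be a partition for which this weight is largest. Every map inducing it has weight at least $M^{-k}$. Moreover, $\prod_jm_{A_j}\ge m(y)>\tau g^{\otimes k}(y)$. Together with (1), this gives $\pi_{A_j}\le e^\ell\pi$ for each $j$.

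Let $\mu_0$ and $\mu_j$ be the laws of a single $\xi^i$ under $\pi$ and $\pi_{A_j}$. By (5), thinning, and Pinsker's inequality, $\Delta_j=\mu_0-\mu_0\wedge\mu_j$ has mass at most $N^{-1/K}$.

Split $\{1,\dots,M\}$ into $K$ groups of size $M_0=2K^2$. On group $j\le r$, use the identity
$$\mu_0^{\otimes M_0}=\Delta_j^{\otimes M_0}+\sum_{i=1}^{M_0}\Delta_j^{\otimes(i-1)}\otimes(\mu_0\wedge\mu_j)\otimes\mu_0^{\otimes(M_0-i)}.$$
The first term has mass at most $\tau$. The $i$th summand is at most $\mu_0^{\otimes(i-1)}\otimes\mu_j\otimes\mu_0^{\otimes(M_0-i)}$.

Now multiply over the groups. Apart from a measure of mass at most $r\tau$, the law $Q$ is bounded by $\sum_\iota Q_\iota$, summed over the maps that send each $A_j$ to a single index in group $j$. These maps induce the chosen partition, so the sum is at most $M^kQ_y$. This proves (10).

*Step 3: conclusion.* Since $\mathbb E_QS=0$, inequality (10) gives
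$$b^2\le\mathbb E_Q(S-b)^2\le M^K\mathbb E_{Q_y}(S-b)^2+4K\tau.$$
With (9), it follows that $\mathbb E_{Q_y}S^2\le C\,\mathbb E_{\nu_y}\mathrm{Var}(S|\vartheta)+C\tau$. Apply the Poincaré inequality given $\vartheta$, multiply by $m(y)$, and integrate. ∎

**Lemma 10.** *There is $C_1=C_1(K)$ with the following property. Let $n\ge1$ and $N\ge C_1n^{1+1/K}$. Given $q_{s,t}$, let $\zeta_{s,t}$ be Poisson with intensity $200n\,q_{s,t}$. Then the unconditional laws of $\zeta_{s,t}$, $(s,t)\in[0,1]^2$, are within total variation $1/100$ of each other.*

*Proof.* Put $n'=200n$ and $\rho_j=n'\omega_j/N$. For large $C_1$, we have $\rho_j\le1/2$. Let $(\vartheta_j,\xi_j)$ be independent copies of $(\vartheta,\xi)$. Construct $\zeta=\zeta_{s,t}$ by keeping each point of $\xi_j$ with probability $\rho_j$, for every $j$, and adding an independent Poisson process of intensity $n'(1-\sum_j\omega_j)\bar p$.

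Fix a function $T$ with values in $[0,1]$. Define $T_j(\xi)=\mathbb E[T(\zeta)\mid\xi_j=\xi]$ for every configuration by this construction. A point added to $\xi_j$ is kept with probability $\rho_j$, so
$$\nabla_yT_j(\xi)=\rho_j^k\,\mathbb E[\nabla_yT(\zeta)\mid\xi_j=\xi],\qquad y\in\mathcal X^k. \tag{11}$$
Let a dot denote the derivative in $s$ or in $t$. Put $R=\sum_j(\dot\omega_j/\omega_j)T_j$, so that $|R|\le C$. By (11) and (6),
$$\mathbb E\nabla_yR(\xi)=\Big(\frac{n'}N\Big)^k\Big(\sum_j\dot\omega_j\omega_j^{k-1}\Big)\mathbb E\nabla_yT(\zeta)=0\qquad\text{for }2\le k\le K.$$
Define $S_y=\nabla_yR-\mathbb E\nabla_yR(\xi)$ for $k=1$, and $S_y=\nabla_yR$ for $k\ge2$. Let
$$a_k=N^k\,\mathbb E\int f_\vartheta^{\otimes k}(y)S_y(\xi)^2\,dy.$$
Lemma 9, after rescaling, gives $a_k\le Ca_{k+1}+CN^{-K}$ for $1\le k\le K$. Hence $a_1\le Ca_{K+1}+CN^{-K}$.

To bound $a_{K+1}$, fix $\xi_j=\xi$, and let $(b_x)_{x\in\xi}$ indicate which points are kept. The function $\mathbb E[T(\zeta)\mid\xi_j=\xi,b]$ is bounded by $1$. For a set $y$ of $k$ points of $\xi$, its coefficient on the orthonormal function $\prod_{x\in y}(b_x-\rho_j)/\sqrt{\rho_j(1-\rho_j)}$ is, by (11),
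$$\Big(\frac{1-\rho_j}{\rho_j}\Big)^{k/2}\nabla_yT_j(\xi\setminus y).$$
Bessel's inequality and the Mecke equation yield
$$N^k\,\mathbb E\int f_\vartheta^{\otimes k}(y)(\nabla_yT_j(\xi))^2\,dy\le k!\,(2\rho_j)^k.$$
Thus $a_{K+1}\le C(n/N)^{K+1}$.

Finally, let $F(s,t)=\mathbb ET(\zeta_{s,t})$. Note that $\zeta$ and $\vartheta_j$ are conditionally independent given $\xi_j$. The perturbation formula and (11) give
$$\begin{aligned}\dot F&=n'\sum_j\dot\omega_j\,\mathbb E\int(f_{\vartheta_j}-\bar p)(y)\,\nabla_yT(\zeta)\,dy\\&=N\,\mathbb E\int(f_\vartheta-\bar p)(y)\,\nabla_yR(\xi)\,dy=N\,\mathbb E\int f_\vartheta(y)S_y(\xi)\,dy.\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\dot F^2\le Na_1\le C\big(n^{K+1}N^{-K}+N^{1-K}\big).$$
For large $C_1$, both partial derivatives are at most $1/200$ in absolute value, uniformly in $T$. ∎

### A.3 The Entropy Gap

The next lemma does not require regularity.

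**Lemma 11.** *There is $C_2=C_2(K)$ with the following property. If $\eta\in(0,1)$ and $I(\pi)\ge\eta$, then two of the numbers $\mathbb Eh(q_{s,t})$, $s,t\in\{0,1\}$, differ by at least $\exp(-(2/\eta)^{C_2})$.*

*Proof.* For $t\in\{0,1\}$, let $(u_{t,i})_i$ list the numbers $w_j(t)/M$, each repeated $M$ times. Let $a<1/2$ be the smallest entry of the two lists. Put $\sigma_t=\sum_iu_{t,i}\le1/4$ and $\sigma=\sigma_1-\sigma_0>0$. These numbers depend only on $K$. Define
$$G_{st}=h(\bar p)-\mathbb Eh(q_{s,t})=\mathbb ED(q_{s,t}\|\bar p),\qquad\beta=\tfrac12\mathbb E\|p_\theta-\bar p\|_1.$$

*Case 1: $\beta\le a\sigma\eta/4$.* Write $q=q_{t,t}$ as a mixture $\sum_iv_ip_i$ of $\bar p$ and independent draws from $\pi$. All weights are at least $a$. We have
$$\sum_iv_iD(p_i\|\bar p)=D(q\|\bar p)+\sum_iv_iD(p_i\|q),$$
and $D(p_i\|q)\le\int(p_i-q)^2/q\le a^{-1}\|p_i-q\|_1$. Since $\mathbb E\|p_i-q\|_1\le4\beta$, it follows that
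$$0\le2\sigma_tI(\pi)-G_{tt}\le4\beta/a.$$
Hence $G_{11}-G_{00}\ge\sigma\eta$.

*Case 2: $\beta>a\sigma\eta/4$.* For $x$ with $\bar p(x)>0$, put $r_x=p_\theta(x)/\bar p(x)$ and
$$\psi_x(z)=\log\mathbb Ee^{z(1-r_x)}\ge0,\qquad\Psi_t(x,z)=\sum_i\psi_x(zu_{t,i}).$$
For $Z\ge0$, we have the representation
$$Z\log Z-Z+1=\int_0^\infty e^{-z}\big(e^{z(1-Z)}-1-z(1-Z)\big)\frac{dz}{z^2},$$
which is verified by differentiating twice in $Z$. The integrand is nonnegative. Take $Z=q_{s,t}(x)/\bar p(x)$, which has mean $1$. Independence of the draws gives
$$G_{st}=\int\bar p(x)\int_0^\infty e^{-z}\big(e^{\Psi_s+\Psi_t}-1\big)\frac{dz}{z^2}\,dx.$$
Consequently, using $\Psi_0,\Psi_1\ge0$,
$$G_{00}+G_{11}-2G_{01}=\iint\bar p\,e^{-z}\big(e^{\Psi_1}-e^{\Psi_0}\big)^2\frac{dz}{z^2}\,dx\ \ge\ \iint\bar p\,e^{-z}\Big(\frac{\Psi_1-\Psi_0}z\Big)^2dz\,dx.$$

Let $\beta_x=\mathbb E(1-r_x)_+\in[0,1]$. Since $\int\bar p\,\beta_x=\beta$, the set $\{\beta_x\ge\beta/2\}$ has $\bar p$-measure at least $\beta/2$. Fix $x$ in this set.

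The function $\chi(z)=\psi_x(z)/z$ is nondecreasing by convexity, and it is at most $1$ because $r_x\ge0$. From $e^u\ge1+u+u_+^2/2$, we get
$$\chi(1)\ge\log(1+\beta_x^2/2)\ge\beta^2/16.$$
Put $z_j=(2/a)^j$. There must then be an integer $0\le j\le\log(16/\beta^2)/\log(1+\sigma)$ with
$$\chi(z_{j+1})\le(1+\sigma)\chi(z_j).$$
For $z\in[z_j/a,\,2z_j/a]$, all products $zu_{t,i}$ lie in $[z_j,z_{j+1}]$. Hence
$$\frac{\Psi_1-\Psi_0}z\ge\chi(z_j)\big(\sigma_1-(1+\sigma)\sigma_0\big)\ge\frac{\sigma\beta^2}{32}.$$
This interval has length at least $1$, and its right endpoint is at most $(2/\eta)^C$. Therefore
$$G_{00}+G_{11}-2G_{01}\ge\frac\beta2\Big(\frac{\sigma\beta^2}{32}\Big)^2\exp\big(-(2/\eta)^C\big).$$
In both cases the claim follows for large $C_2$. ∎

### A.4 Completion of the Proof

Let $\varepsilon'=\frac15\exp(-(8/\varepsilon)^{C_2})$ and $n=n_h(\varepsilon')$, which we may assume to be finite. Set
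$$N=C_1n^{1+1/K},\qquad\Lambda=100K^2LN^{3/K}+50\log(16n/\varepsilon').$$

*Step 1: every $(N,\Lambda)$-regular prior has $I(\pi)<\varepsilon/4$.* Apply $\hat h$ to $n$ points drawn without replacement from a Poisson process of intensity $200nq$, and output $0$ if there are too few points. Call the result $H$. For every $q\in\mathcal P$, we have $|H-h(q)|\le\varepsilon'$ with probability at least $0.65$.

Let $b$ be a median of $H(\zeta_{0,0})$. By Lemma 10, both $\{H\le b\}$ and $\{H\ge b\}$ have probability at least $0.49$ under every $\zeta_{s,t}$. If $h(q_{s,t})>b+\varepsilon'$, the conditional probability of $\{H\le b\}$ given the parameters is at most $0.35$. The case $h(q_{s,t})<b-\varepsilon'$ is symmetric. Lemma 8(b) with $u=0.1$ thus gives
$$\mathrm P\{|h(q_{s,t})-b|>\varepsilon'\}\le2e^{-\Lambda/50}\le\varepsilon'/(8n).$$
Entropy varies by at most $8n$ on $\mathcal P$, so $|\mathbb Eh(q_{s,t})-b|\le2\varepsilon'$ for all $(s,t)$. Lemma 11 with $\eta=\varepsilon/4$ now forces $I(\pi)<\varepsilon/4$.

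*Step 2: every prior charges a small ball.* For $q\in\mathcal P$, let $\mathcal B(q)=\{p:D(p\|q)\le\varepsilon/2\}$. Given any prior $\pi_0$, Lemmas 7 and 8(a) provide a regular $\pi$ with $D(\pi\|\pi_0)\le\Lambda N\Gamma$. By Step 1 and Markov's inequality, $\pi(\mathcal B(\bar p))\ge1/2$. Data processing then gives
$$\pi_0(\mathcal B(\bar p))\ge e^{-E},\qquad E:=2\Lambda N\Gamma+2.$$
Since $(1+1/K)(1+3/K)\le1+7\gamma/8$, we have
$$E\le CL\log(1/\varepsilon')\,n^{1+\gamma}\le(2/\varepsilon)^CL\,n^{1+\gamma}.$$
By Pinsker's inequality, each ball has total variation diameter at most $\sqrt\varepsilon$. Taking $\pi_0$ uniform on a finite packing shows that $\log\mathrm{Pack}(\sqrt\varepsilon)\le E$.

*Step 3: learning a finite subfamily.* Let $\Theta\subset\mathcal P$ be finite. There are only finitely many sets of the form $\mathcal B(q)\cap\Theta$. By Step 2 and von Neumann's minimax theorem, there is a finitely supported distribution $W$ on $\mathcal P$ with
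$$W\{q:p\in\mathcal B(q)\}\ge e^{-E}\qquad\text{for all }p\in\Theta.$$
As in [5], let $\hat p$ be the average of the first $m$ predictive densities of the mixture $\int q^{\otimes m}\,dW(q)$. Convexity and the chain rule give
$$\mathbb E_pD(p\|\hat p)\le\frac1mD\Big(p^{\otimes m}\Big\|\int q^{\otimes m}dW(q)\Big)\le\frac Em+\frac\varepsilon2,\qquad p\in\Theta. \tag{12}$$
For $m=\lceil2E/\varepsilon\rceil$, this is at most $\varepsilon$. Moreover, $\hat p\le e^Lg$.

*Step 4: learning the whole family.* Identify an estimator based on $m$ samples and bounded by $e^Lg$ with the function $\hat p/g\in L^2(g^{\otimes(m+1)})$. These functions form a bounded, closed, convex set, which is weakly compact.

For each $p$, the risk $\mathbb E_p\int(p\log(p/\hat p)-p+\hat p)$ is convex in $\hat p$. It is lower semicontinuous in norm by Fatou's lemma. So the estimators with risk at most $\varepsilon$ at $p$ form a weakly closed set. By Step 3, these sets have the finite intersection property. Hence one estimator works for all of $\mathcal P$, and $n_D(\varepsilon)\le\lceil2E/\varepsilon\rceil$.

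Finally, $n_h$ is nonincreasing. Choosing $C(\gamma)$ large enough gives $e^{-B}\le\varepsilon'$ and proves (2). ∎
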